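# Fixed-complexity parameter sets for adaptive robust predictive control without persistent excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a recursive parameter set estimator for linear systems with bounded regressors $\Phi_t$ and i.i.d. disturbances with a known, tight, convex bound. For $p$ parameters it stores $O(p^3)$ numbers besides its output polytope, never excludes the true parameter, and has guarantees under every feedback law. Suppose the bound is tight of order $\alpha$ (uniform disturbances have $\alpha=1$). With no excitation assumption, the estimate at time $t$ lies with high probability in an $O((\log t)^{1/\alpha})$ dilation of the exact membership set. It converges almost surely if $\sum_t\|\Phi_tv\|^\alpha\ell(\|\Phi_tv\|)=\infty$ for all $v\neq0$, where $\ell$ is non-decreasing and $\int_0^1\ell(s)\,ds/s<\infty$. For $p\ge2$ this integral test is necessary for such a guarantee, even for the exact membership set. For uniform disturbances it is necessary for every estimator when $p\ge3$, and a two-parameter example shows that polytopes of fixed complexity cannot avoid the logarithmic dilation. For $\alpha<2$ we obtain a tube MPC law that satisfies constraints robustly and identifies a reachable plant with a probing signal of arbitrarily small total energy.

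## 1. Introduction

Robust adaptive Model Predictive Control (MPC) enforces constraints for all models in a parameter set that is refined online (Lorenzen et al., 2019). This set must contain the true parameter at all times, and its complexity must stay fixed. It should also shrink to a point, although the data come from a controller that suppresses the signals needed for identification.

The exact membership set retains all past data. It converges under tight disturbance bounds and Persistent Excitation (PE) (Bai et al., 1998), and Li et al. (2024) and Xu and Li (2024) give rates under a stochastic form of PE. Without PE, Xu and Li (2026) show for scalar outputs that its widths along the regressors have a logarithmic sum. They leave computationally efficient variants open.

Ellipsoidal and parallelotopic outer bounds have fixed complexity (Fogel and Huang, 1982; Vicino and Zappa, 1996), but they discard information at each update. Lu et al. (2021) prove that a polytope with fixed normals converges if every time window is exciting. Lu and Cannon (2022a,b) ask only for infinitely many exciting windows, which they seek through non-vanishing probing noise and a sampled check on each MPC solution. Example 1 below shows that this weaker condition does not by itself make their estimator converge.

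Least squares needs much less than PE. It is consistent if the smallest eigenvalue of the information matrix grows faster than the logarithm of the largest (Lai and Wei, 1982), and it admits vanishing probing signals (Chen and Guo, 1991; Oveissi and Goel, 2026). However, its confidence regions can exclude the true parameter.

This paper determines how much excitation guaranteed set estimation needs in closed loop, and how much accuracy is lost by fixing its complexity. One estimator, which does not use the disturbance distribution, attains both limits.

- It converges under the same excitation test as the exact membership set (Theorems 1 and 4). For uniform disturbances, it is enough that the smallest eigenvalue of the information matrix diverges at any rate.
- With high probability it is within a logarithmic factor of the exact set in every direction, however poor the excitation (Theorem 2). For uniform disturbances this order cannot be improved (Theorem 5).
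- It allows an MPC law with no PE constraint, check or fallback solution (Theorem 3).

Section 2 states the problem and Section 3 describes the estimator. Section 4 proves its closed loop properties and applies it to MPC. Section 5 gives examples that establish the converse results.

*Notation:* The Euclidean and spectral norms are $\|\cdot\|$, the $i$th entry of $x$ is $[x]_i$, and $e_i$ is the $i$th unit vector. Minkowski addition is $\oplus$. For $G\succ0$ with eigenvalues $\lambda_1(G)\ge\dots\ge\lambda_p(G)$, let
$$\mathcal E(c,G)=\{\theta:(\theta-c)^\top G^{-1}(\theta-c)\le1\},\qquad r_k(G)=\bigl(\lambda_1(G)\cdots\lambda_k(G)\bigr)^{1/(2k)} .$$
Thus $r_k$ is the geometric mean of the $k$ longest semi-axes. The constant $C$ may change between occurrences and never depends on time.

## 2. Set-based estimation in closed loop

Consider the system
$$x_{t+1}=A(\theta^*)x_t+B(\theta^*)u_t+Fw_t,\qquad (A(\theta),B(\theta))=(A_0,B_0)+\sum_{i=1}^p[\theta]_i(A_i,B_i),\tag{1}$$
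with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and $w_t\in\mathcal W$. Let $y_t=x_{t+1}-A_0x_t-B_0u_t$ and $d_t=Fw_t$, and let $\Phi_t$ have columns $A_ix_t+B_iu_t$. Then
$$y_t=\Phi_t\theta^*+d_t.\tag{2}$$

**Assumption 1 (Model and feedback).**

(a) The parameter $\theta^*$ lies in a known polytope $\Theta_0=\{\theta:\Pi\theta\le\mu_0\}$ with non-empty interior.

(b) The $d_t$ are i.i.d. in a known compact convex set $\mathcal D=F\mathcal W$ with more than one point.

(c) The regressors are uniformly bounded. For some filtration $(\mathcal F_t)$, both $\Phi_t$ and $d_{t-1}$ are $\mathcal F_t$-measurable, and $d_t$ is independent of $\mathcal F_t$.

Part (c) admits every causal controller that satisfies compact constraints. By shifting and scaling $\theta$ and scaling (2), we take $\Theta_0$ inside the unit ball and $\|\Phi_t\|\le1$.

The matrix $F$ may be rank deficient. Let $\mathcal L$ be the subspace parallel to the affine hull of $\mathcal D$. The *margin* $m_t$ is the distance from $d_t$ to the relative boundary of $\mathcal D$.

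**Assumption 2 (Tight disturbance bound).** There are $\kappa\in(0,1]$ and a non-decreasing function $q$, with $q(0)=0$ and $q(s)>0$ for $s>0$, such that
$$\mathbb P\{\operatorname{dist}(d_t+z,\mathcal D)\ge\kappa\|z\|\}\ge q(\|z\|)\quad\text{for all }z .$$

We say that the bound is *tight of order* $\alpha>0$ if $q(s)$ can be taken proportional to $\min\{s,1\}^\alpha$ and, in addition,
$$\mathbb P\{m_t<s\}\le Cs^\alpha\quad\text{for all }s>0.\tag{3}$$

**Remark 1.** The tightness assumption of Lu and Cannon (2022a) implies Assumption 2 with $\kappa=1/2$. Indeed, it suffices that $w_t$ falls within $\|z\|/(2\|F\|)$ of a maximiser of $z^\top Fw$ over $\mathcal W$.

**Remark 2.** A density on $\mathcal D$ comparable to the margin raised to the power $\alpha-1$ gives order $\alpha$. In particular, uniform and truncated Gaussian laws have order 1 on every $\mathcal D$.

To see this, note that the distance is surely at least $\|z\|/2$ if the component of $z$ orthogonal to $\mathcal L$ is that large. Otherwise we may replace $z$ by its projection on $\mathcal L$. Translate $\mathcal D$ so that it lies between the balls of radii $r$ and $R$ about the origin of $\mathcal L$. Suppose the gauge of $d$ is at least $1-\|z\|/(4R)$, and the unit vectors along $d$ and $z$ differ by at most $r/(2R)$. A subgradient $n$ of the gauge at $d$ then satisfies $\|n\|\le1/r$ and $n^\top(d+z)\ge1+\|z\|/(4R)$. Hence $\operatorname{dist}(d+z,\mathcal D)\ge r\|z\|/(4R)$. The margin is comparable to one minus the gauge, so polar coordinates give both probability bounds.

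### 2.1 Parameter sets

The unfalsified set and the exact membership set are
$$\Delta_t=\{\theta:y_t-\Phi_t\theta\in\mathcal D\},\qquad \mathcal M_t=\Theta_0\cap\bigcap_{s<t}\Delta_s .$$
An estimate that is valid for all disturbance sequences must contain $\mathcal M_t$.

Lu and Cannon (2022a) use the smallest polytope with normals $\Pi$ that contains the intersection of the previous polytope with the last $N_\mu$ unfalsified sets. They require
$$\sum_{s=t}^{t+N_u-1}\Phi_s^\top\Phi_s\succeq\epsilon_\Phi I\succ0\quad\text{for infinitely many }t.\tag{4}$$
The lemma in their Section 2.3 asserts that (4) gives convergence if $N_u\le N_\mu$. This can fail when the exciting windows depend on the disturbances.

**Example 1.** Before normalisation, let $x_{t+1}=[\theta]_1[u_t]_1+[\theta]_2[u_t]_2+[u_t]_3+w_t$, with $w_t$ uniform on $[-10,10]$. Take $\theta^*=0$, $\Theta_0=[-1,1]^2$, box normals and $N_u=N_\mu=2$. Repeat the following three inputs. First apply $(1,1,0)$. Next apply $(1,-1,0)$ if $|x_t|\le8$, and zero otherwise. Then apply zero.

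Condition (4) holds almost surely with $\epsilon_\Phi=2$. Whenever the second input is non-zero, the first strip contains all of $\Theta_0$. So at most one of any two consecutive strips cuts $\Theta_0$. That strip contains a diagonal of $\Theta_0$, whose bounding box is $\Theta_0$. The estimate therefore never changes.

### 2.2 Excitation conditions

For a bound of order $\alpha$ and a non-decreasing $\ell:[0,\infty)\to[0,\infty)$, we replace (4) by
$$\sum_{t=0}^\infty\|\Phi_tv\|^\alpha\,\ell(\|\Phi_tv\|)=\infty\quad\text{for all }v\ne0.\tag{5}$$
This condition involves no windows and no growth rate, and it allows $\Phi_t\to0$. We will show that its sufficiency is decided by the test
$$I(\ell):=\int_0^1\frac{\ell(s)}{s}\,ds<\infty.\tag{6}$$
For example, (6) holds for $\ell(s)=s^\epsilon$ with $\epsilon>0$. It fails for $\ell\equiv1$, and also if $\ell(s)=1/\log(1/s)$ near zero.

## 3. Fixed-complexity estimator

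Without PE, many updates in well excited directions can occur between two updates in a poorly excited direction. Each outer approximation may then erase a little of what was learned in that direction. The estimator has two components that prevent these losses from accumulating.

The first is a family of ellipsoids $\mathcal E_k=\mathcal E(c_k,G_k)$, $k=1,\dots,p$, where $\mathcal E_k$ changes only when $r_k(G_k)$ decreases. The updates are shallow cuts (Grötschel et al., 1988). The idea of using one potential for each dimension comes from Paes Leme and Schneider (2018). The ellipsoids supply a guaranteed prediction $\|\Phi_t\theta^*-\hat y_t\|\le\delta_t$.

The second component remembers all these predictions up to a constant factor. It is a table of affine functions $f_1,\dots,f_p$ of $\theta$, where $f_j$ does not depend on $[\theta]_1,\dots,[\theta]_{j-1}$. Its doubling rule adapts an idea from the streaming algorithms of Chan (2006). Write $\partial_jf$ for the coefficient of $[\theta]_j$ in $f$.

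**Insert$(f)$.** For $j=1,\dots,p$ in turn:

1. If $|\partial_jf|>2|\partial_jf_j|$, exchange $f$ and $f_j$.
2. Replace $f$ by $(f-\lambda f_j)/3$, where $\lambda=\partial_jf/\partial_jf_j$.

The remaining function is constant and is discarded.

---

**Algorithm 1** (Parameter set update)

**Offline:** Set $\gamma=1/(32p)$ and $\mathcal P_0=\Theta_0$. Set $c_k=0$, $G_k=I$ and $f_k(\theta)=[\theta]_k$ for all $k$.

**Online:** At times $t=0,1,\dots$, obtain $(\Phi_t,y_t)$. If $\Phi_t=0$, set $\delta_t=0$ and keep all sets unchanged. Otherwise:

(a) *Blend.* Set $(\tilde c_p,\tilde G_p)=(c_p,G_p)$, and for $k<p$ set
$$\tilde G_k^{-1}=(1-\gamma^2)G_k^{-1}+\gamma^2G_{k+1}^{-1},\qquad \tilde G_k^{-1}\tilde c_k=(1-\gamma^2)G_k^{-1}c_k+\gamma^2G_{k+1}^{-1}c_{k+1}.$$

(b) *Predict.* Set $\delta_t=\min_k\|\Phi_t\tilde G_k^{1/2}\|$, and set $\hat y_t=\Phi_t\tilde c_k$ for a minimising $k$. Insert the $n_x$ functions $\theta\mapsto[\Phi_t\theta-\hat y_t]_i/\delta_t$.

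(c) *Cut.* For each $k$, let $v_k$ be a leading right singular unit vector of $\Phi_t\tilde G_k^{1/2}$. Test the two points $\theta^\circ=\tilde c_k\pm\gamma\tilde G_k^{1/2}v_k$. If the residual $y_t-\Phi_t\theta^\circ$ is outside $\mathcal D$, let $n$ be the unit vector pointing to it from its projection on $\mathcal D$. Set
$$a=-\Phi_t^\top n,\qquad \omega=(a^\top\tilde G_ka)^{1/2},\qquad h=\tilde G_ka/\omega,$$
and form the candidate ellipsoid with
$$c'=\tilde c_k-\frac{\gamma(1-\gamma)}{2(1+\gamma)}h,\qquad G'=(1+2\gamma^2)\Bigl(\tilde G_k-\frac{\gamma}{1+\gamma}hh^\top\Bigr).\tag{7}$$
Among $\mathcal E_k$ and its candidates, keep one with the smallest $r_k$.

(d) *Output.* Set
$$\mathcal P_{t+1}=\{\theta\in\Theta_0:\ |f_j(\theta)|\le1\ \ \forall j,\quad y_s-\Phi_s\theta\in\operatorname{aff}\mathcal D\ \ \forall s\le t\}.$$
Let $\Theta_{t+1}=\{\theta:\Pi\theta\le\mu_{t+1}\}$ be the smallest such polytope containing $\Theta_t\cap\mathcal P_{t+1}$.

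---

Ties are resolved by fixed measurable rules. The polytope $\mathcal P_t$ is the estimate, and $\Theta_t$ is a nested version of it for use in MPC.

**Remark 3.** The equations in step (d) define an affine subspace, so at most $p$ of them need to be kept. Apart from $\Theta_0$ and $\mu_t$, the algorithm stores $O(p^3)$ real numbers. Each update needs $O(p)$ matrix factorisations, $2p$ projections onto $\mathcal D$, and one linear program of fixed size for each row of $\Pi$. It does not use $\kappa$, $q$, $\alpha$ or $\ell$.

## 4. Closed loop system properties

Assumption 1 is in force throughout.

### 4.1 Bounds on the prediction radius

The first lemma holds for every disturbance sequence in $\mathcal D$.

**Lemma 1.** At each time $t$, the set $\mathcal M_t$ is contained in every $\mathcal E_k$, in $\mathcal P_t$ and in $\Theta_t$, and $\Theta_{t+1}\subseteq\Theta_t$. With $\Gamma=15^p\sqrt{n_x}$,
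$$\Phi_s(\theta-\theta^*)\in\mathcal L\quad\text{and}\quad\|\Phi_s(\theta-\theta^*)\|\le\Gamma\delta_s\qquad\text{for all }\theta\in\mathcal P_t,\ s<t.\tag{8}$$

**Proof.** We prove the inclusions by induction. Combine the quadratic functions defining $\mathcal E_k$ and $\mathcal E_{k+1}$ with weights $1-\gamma^2$ and $\gamma^2$. The result is $(\theta-\tilde c_k)^\top\tilde G_k^{-1}(\theta-\tilde c_k)$ plus a non-negative constant. Hence $\tilde{\mathcal E}_k:=\mathcal E(\tilde c_k,\tilde G_k)$ contains $\mathcal M_t$.

In step (c), the projection inequality gives
$$a^\top(\theta-\theta^\circ)\le-\operatorname{dist}(y_t-\Phi_t\theta^\circ,\mathcal D)<0\quad\text{for all }\theta\in\Delta_t.\tag{9}$$
Since $\theta^*\in\Delta_t$, we have $a\neq0$. For $\theta\in\tilde{\mathcal E}_k\cap\Delta_t$, split $z=\tilde G_k^{-1/2}(\theta-\tilde c_k)$ into the component $z_1=a^\top(\theta-\tilde c_k)/\omega$ and an orthogonal part $z_\perp$. Then $\|z\|\le1$, and $-1\le z_1\le\gamma$ by (9). Thus $\|z\|^2+\gamma(z_1+1)(z_1-\gamma)\le1$, and completing the square gives
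$$(1+\gamma)\Bigl(z_1+\frac{\gamma(1-\gamma)}{2(1+\gamma)}\Bigr)^2+\|z_\perp\|^2\le1+2\gamma^2 .$$
This is the ellipsoid (7), which therefore contains $\mathcal M_{t+1}$.

Each function inserted at time $t$ is bounded in modulus by 1 on $\mathcal M_t$. Insertion preserves this property because $|\lambda|\le2$. The pivots $|\partial_jf_j|$ never decrease, so $\lambda$ is well defined. The remaining inclusions and the first part of (8) now follow from step (d).

For the second part, let $v=(\theta-\theta^*)/2$ and write $|f|_v=|\nabla f^\top v|$. The current table satisfies $|f_j|_v\le1$ for all $j$. Let $N_j$ be the largest value of $|f|_v$ over all functions that have arrived at row $j$ so far, and let $N_{p+1}=0$.

A displaced occupant of row $j$ equals $\lambda f^++3f'$, where $f^+$ is its successor, $|\lambda|<1/2$, and $f'$ arrives at row $j+1$. Induction backwards from the current occupant shows that every occupant has $|f|_v\le1+6N_{j+1}$. Every other arrival equals $\lambda$ times an occupant plus $3f'$, with $|\lambda|\le2$. Hence $N_j\le2+15N_{j+1}$, and so $N_1\le15^p/2$. Applying this to the functions inserted at time $s$ proves (8). $\square$

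**Lemma 2.** Suppose Assumption 2 holds, $\ell$ satisfies (6), and $c_0=\kappa\gamma^3/2$. Then
$$\mathbb E\sum_{t=0}^\infty q(c_0\delta_t)\,\ell(c_0\delta_t)\le\frac{p\,I(\ell)}{\gamma^2}.\tag{10}$$

**Proof.** Let $\rho_k=r_k(G_k)$ for $k\le p$. These values start at 1 and never increase. Set $\rho_{p+1}=0$. Step (a) gives
$$\tilde G_k\preceq(1-\gamma^2)^{-1}G_k,\qquad \tilde G_k\preceq\gamma^{-2}G_{k+1}\quad(k<p),\tag{11}$$
and the first bound also holds for $k=p$.

Fix $t$ with $\delta_t>0$. By (11), $\delta_t\le2\rho_1$, so there is an $\mathcal F_t$-measurable index $k$ with
$$\rho_k\ge\kappa\gamma^3\delta_t>\rho_{k+1}.\tag{12}$$
We claim that, with conditional probability at least $q(\gamma\delta_t)$, the update multiplies $\rho_k$ by at most $e^{-\gamma^2}$.

The images under $\Phi_t$ of the two test points for this $k$ are at least $2\gamma\delta_t$ apart. One of them, chosen $\mathcal F_t$-measurably, has $\|\Phi_t(\theta^*-\theta^\circ)\|\ge\gamma\delta_t$. Its residual is $d_t+\Phi_t(\theta^*-\theta^\circ)$. By Assumption 2, with conditional probability at least $q(\gamma\delta_t)$, this residual is at distance at least $\kappa\gamma\delta_t$ from $\mathcal D$. On that event, (9) and $\theta^*\in\tilde{\mathcal E}_k$ give
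$$\kappa\gamma\delta_t\le a^\top(\theta^\circ-\theta^*)\le2\omega .$$
For $i>k$, it follows from (11) and (12) that
$$\lambda_i(\tilde G_k)\le\gamma^{-2}\rho_{k+1}^2\le\kappa^2\gamma^4\delta_t^2\le4\gamma^2\omega^2.\tag{13}$$

Put $\gamma'=\gamma/(1+\gamma)$ and $G''=\tilde G_k-\gamma'hh^\top$, so that $0\prec G''\preceq\tilde G_k$. Since $\|a\|\le1$ and $a^\top h=\omega$, the Cauchy–Schwarz inequality gives
$$h^\top(\tilde G_k+\omega^2I)^{-1}h\ge\frac{(a^\top h)^2}{a^\top(\tilde G_k+\omega^2I)a}\ge\frac12 .$$
The matrix determinant lemma and (13) now yield
$$\frac{\gamma'}2\le\sum_{i=1}^p\log\frac{\lambda_i(\tilde G_k)+\omega^2}{\lambda_i(G'')+\omega^2}\le\sum_{i=1}^k\log\frac{\lambda_i(\tilde G_k)}{\lambda_i(G'')}+4p\gamma^2 .$$
The logarithms of the factors $1+2\gamma^2$ in (7) and $(1-\gamma^2)^{-1}$ in (11) are each at most $2\gamma^2$. Therefore
$$2k\log\frac{r_k(G')}{\rho_k}\le8p\gamma^2-\frac{\gamma'}2=\frac\gamma4-\frac{\gamma'}2\le-\frac\gamma5 .$$
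Since $\gamma/(10p)\ge\gamma^2$, the claim follows.

Finally, consider the potential
$$\Psi=\sum_{j=1}^p\int_0^{\rho_j}\frac{\ell(s)}s\,ds .$$
It is non-negative and non-increasing, with initial value $pI(\ell)$. On the event in the claim it falls by at least $\gamma^2\ell(e^{-\gamma^2}\rho_k)\ge\gamma^2\ell(c_0\delta_t)$. Summing the expected decrements and using $q(\gamma\delta_t)\ge q(c_0\delta_t)$ gives (10). $\square$

### 4.2 Convergence and accuracy

**Theorem 1 (Convergence).** Suppose Assumption 2 holds and $\ell$ satisfies (6). Then $\mathcal P_t$ and $\Theta_t$ converge to $\{\theta^*\}$ almost surely on the event
$$\sum_tq(\|\Phi_tv\|)\,\ell(\|\Phi_tv\|)=\infty\quad\text{for all }v\neq0.\tag{14}$$
In particular, they converge almost surely on each of the following events:

(a) condition (4), even if the exciting windows are random;

(b) condition (5), if the bound has order $\alpha$;

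(c) $\lambda_{\min}\bigl(\sum_{s<t}\Phi_s^\top\Phi_s\bigr)\to\infty$, if the bound has order $\alpha<2$.

**Proof.** By Lemma 1, $\mathcal P_t-\theta^*$ is contained in
$$\mathcal V_t=\{v:\|v\|\le2,\ \|\Phi_sv\|\le\Gamma\delta_s\ \text{for all }s<t\}.$$
These sets are compact and nested. The series in (10) is almost surely finite. When it is, every $v\in\bigcap_t\mathcal V_t$ makes the series in (14) finite at $c_0v/\Gamma$. On the event (14) this forces $v=0$, so $\mathcal P_t\to\{\theta^*\}$. Then $\mu_t\to\Pi\theta^*$, and $\Theta_t\to\{\theta^*\}$ because $\Theta_0$ is bounded.

Under (4), each $v$ satisfies $\|\Phi_tv\|^2\ge\epsilon_\Phi\|v\|^2/N_u$ infinitely often, so (14) holds with $\ell(s)=s$. For order $\alpha$, conditions (5) and (14) are equivalent. Part (c) is part (b) with $\ell(s)=s^{2-\alpha}$. $\square$

The next result makes no assumption on excitation.

**Theorem 2 (Comparison with the exact set).** Suppose the bound has order $\alpha$. For all $t\ge2$ and $\Lambda\ge1$,
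$$\mathbb P\bigl\{\mathcal P_t-\theta^*\not\subseteq\Lambda(\mathcal M_t-\theta^*)\bigr\}\le\frac{C\log t}{\Lambda^\alpha},\tag{15}$$
and
$$\mathbb E\max_{\theta\in\mathcal P_t}\sum_{s<t}\|\Phi_s(\theta-\theta^*)\|^\alpha\le C\log t.\tag{16}$$
The constant depends only on $p$, $n_x$ and the normalised disturbance law.

**Proof.** Apply Lemma 2 with $\ell$ equal to the indicator of $[c_0t^{-1/\alpha},\infty)$, so that $I(\ell)\le C\log t$. Since $c_0\delta_s\le1$, this bounds the expected sum of those $\delta_s^\alpha$ that are at least $1/t$. The other terms with $s<t$ sum to at most 1. Hence
$$\mathbb E\sum_{s<t}\delta_s^\alpha\le C\log t,$$
and (16) follows from (8).

The radius $\delta_s$ is $\mathcal F_s$-measurable, so (3) gives
$$\mathbb P\{m_s<\Gamma\delta_s/\Lambda\text{ for some }s<t\}\le C(\Gamma/\Lambda)^\alpha\,\mathbb E\sum_{s<t}\delta_s^\alpha .$$
Outside this event, take $\theta\in\mathcal P_t$ and $v=(\theta-\theta^*)/\Lambda$. By (8), $\Phi_sv\in\mathcal L$ and $\|\Phi_sv\|\le m_s$, so $d_s-\Phi_sv\in\mathcal D$ for all $s<t$. By convexity $\theta^*+v\in\Theta_0$. Thus $\theta^*+v\in\mathcal M_t$, which proves (15). $\square$

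### 4.3 Robust MPC with finite probing energy

Square-summable shifts can be detected in noise with infinite Fisher information (Shepp, 1965). Theorem 1 lets a constrained controller use this effect. Let
$$u_t=Kx_t+\nu_{0|t}+s_t,\qquad s_t=b_t\chi_t,\qquad b_t=b\,(t+1)^{-\beta},\tag{17}$$
where $b>0$ and the $\chi_t$ are i.i.d. uniform on $\{-1,1\}^{n_u}$ and independent of the disturbances. Put $\mathcal S_t=[-b_t,b_t]^{n_u}$ and $A_K(\theta)=A(\theta)+B(\theta)K$. The state and input are constrained to compact polytopes $\mathcal X$ and $\mathcal U$.

**Assumption 3 (Plant and terminal set).**

(a) The pair $(A(\theta^*),B(\theta^*))$ is reachable, and $(A_1,B_1),\dots,(A_p,B_p)$ are linearly independent.

(b) The matrix $A_K(\theta)$ is Schur stable for all $\theta\in\Theta_0$.

(c) A polytope $\mathcal X_T\subseteq\mathcal X$, with the origin in its interior, satisfies $K\mathcal X_T\oplus\mathcal S_0\subseteq\mathcal U$ and $A_K(\theta)\mathcal X_T\oplus B(\theta)\mathcal S_0\oplus F\mathcal W\subseteq\mathcal X_T$ for all $\theta\in\Theta_0$.

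We use the tube formulation and nominal cost of Lorenzen et al. (2019) and Lu and Cannon (2022a), treating $s_t$ as a disturbance. The cross-sections $\mathcal X_{k|t}$ are translates of non-negative multiples of $\mathcal X_T$. They satisfy $x_t\in\mathcal X_{0|t}$, $\mathcal X_{N|t}\subseteq\mathcal X_T$ and, for $k<N$ and all $\theta\in\Theta_t$,
$$\begin{gathered}\mathcal X_{k|t}\subseteq\mathcal X,\qquad K\mathcal X_{k|t}\oplus\{\nu_{k|t}\}\oplus\mathcal S_t\subseteq\mathcal U,\\ A_K(\theta)\mathcal X_{k|t}\oplus B(\theta)(\{\nu_{k|t}\}\oplus\mathcal S_t)\oplus F\mathcal W\subseteq\mathcal X_{k+1|t}.\end{gathered}\tag{18}$$
Subject to these constraints, the controller minimises
$$J(x_t,\hat\theta_t,\boldsymbol\nu_t)=\sum_{k<N}\bigl(\|\hat x_k\|_Q^2+\|K\hat x_k+\nu_{k|t}\|_R^2\bigr)+V(\hat x_N,\hat\theta_t),\qquad Q,R\succ0 .$$
Here $\hat x_0=x_t$ and $\hat x_{k+1}=A_K(\hat\theta_t)\hat x_k+B(\hat\theta_t)\nu_{k|t}$, and $V$ is the nominal infinite horizon cost of $u=Kx$. Starting from $\hat\theta_0\in\Theta_0$, the vector $\hat\theta_{t+1}$ is the projection of $\hat\theta_t$ on $\Theta_{t+1}$. The optimisation is a convex quadratic program.

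**Theorem 3.** Suppose Assumption 3 holds, the bound has order $\alpha$, $0<\beta<1/\alpha$, and the optimisation is feasible at $t=0$. Let $\Theta_t$ be given by Algorithm 1.

(a) For every disturbance sequence, the optimisation remains feasible and the constraints hold. For some $\varrho\in(0,1)$,
$$\|x_t\|\le C\varrho^t\|x_0\|+C\sum_{s<t}\varrho^{t-1-s}\bigl(\|Fw_s\|+b_s+\|\hat\theta_s-\theta^*\|\bigr).$$

(b) Almost surely $\Theta_t\to\{\theta^*\}$ and $\hat\theta_t\to\theta^*$.

If $\alpha<2$, we may take $\beta>1/2$. The total energy $\sum_t\|s_t\|^2=n_ub^2\sum_t(t+1)^{-2\beta}$ is then finite, and it is made arbitrarily small by reducing $b$.

**Proof.** (a) This is the usual shifting argument. Lemma 1 gives $\theta^*\in\Theta_{t+1}\subseteq\Theta_t$, and $\mathcal S_{t+1}\subseteq\mathcal S_t$. So $\boldsymbol\nu^+=(\nu_{1|t},\dots,\nu_{N-1|t},0)$ and the shifted tube, with $\mathcal X_T$ appended, are feasible at $t+1$. The constraints therefore hold, and the regressors are bounded.

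Write $J^{1/2}=\|H(\theta)(x,\boldsymbol\nu)\|$, where $H$ is non-singular and Lipschitz on $\Theta_0$. Let $W_t$ be the optimal value of $J^{1/2}$. If $x_t\in\mathcal X_T$, then $\boldsymbol\nu=0$ is feasible. Otherwise $\|x_t\|$ is bounded away from zero and $W_t$ is bounded. Hence $\|x_t\|/C\le W_t\le C\|x_t\|$, and for some $\varrho<1$,
$$J(\hat x_1,\hat\theta_t,\boldsymbol\nu^+)\le W_t^2-\|x_t\|_Q^2\le\varrho^2W_t^2 .$$
Let $\epsilon_t=\|Fw_t\|+b_t+\|\hat\theta_t-\theta^*\|$. Then $\|x_{t+1}-\hat x_1\|\le C\epsilon_t$ and $\|\hat\theta_{t+1}-\hat\theta_t\|\le\epsilon_t$. Thus $W_{t+1}\le\varrho W_t+C\epsilon_t$, which gives the bound.

(b) We show that almost surely $\sum_t\|\Phi_tv\|^{1/\beta}=\infty$ for all $v\ne0$. Theorem 1(b) then applies with $\ell(s)=s^{1/\beta-\alpha}$.

Write $A,B$ for the true matrices. For $\zeta=(\xi,\eta)\in\mathbb R^{n_x}\times\mathbb R^{n_u}$, set $h_0(\zeta)=\eta$ and $h_j(\zeta)=(A^{j-1}B)^\top\xi$ for $j\ge1$. Let $\mathcal Z_j$ be the subspace on which $h_0,\dots,h_{j-1}$ vanish. For $\zeta\in\mathcal Z_j$, iterating (1) gives
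$$Y_t(\zeta):=\xi^\top x_{t+j}+\eta^\top u_{t+j}=b_t\,h_j(\zeta)^\top\chi_t+R_t(\zeta).$$
The inputs after time $t$ have zero coefficients here. Hence $R_t(\zeta)$ is measurable with respect to the $\sigma$-algebra $\mathcal H_t$ generated by all disturbances and $\chi_0,\dots,\chi_{t-1}$.

Condition on all entries of $\chi_t$ except the one multiplying the largest entry of $h_j$. This shows that the $\mathcal H_{t+1}$-measurable event
$$|Y_t(\zeta)|\ge b_t\|h_j(\zeta)\|_\infty$$
has probability at least $1/2$ given $\mathcal H_t$. By the Azuma–Hoeffding inequality, it occurs for at least $T/4$ of the times in $[T,2T)$, except with probability $e^{-T/8}$.

The unit sphere of $\mathcal Z_j$ has a $T^{-\beta-1}$-net of size polynomial in $T$. By the Borel–Cantelli lemma, almost surely the count holds at every net point, for all $j\le n_x$ and all large $T$. Since the trajectories are bounded, every unit $\zeta\in\mathcal Z_j$ then satisfies
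$$|Y_t(\zeta)|\ge b_t\|h_j(\zeta)\|_\infty-CT^{-\beta-1}$$
at $T/4$ or more of these times. If $h_j(\zeta)\ne0$, each large dyadic block contributes at least a fixed positive amount to $\sum_t|Y_t(\zeta)|^{1/\beta}$, so this series diverges.

Given $v\ne0$, let $\zeta$ be a non-zero row of $\sum_i[v]_i(A_i,B_i)$. By reachability there is a first $j\le n_x$ with $h_j(\zeta)\ne0$. Up to the normalising constant, $Y_t(\zeta)$ is an entry of $\Phi_{t+j}v$, which completes the proof. $\square$

## 5. Examples establishing sharpness

Fix a unit vector $e\in\mathcal L$. The examples use regressors $\Phi_t=e\phi_t^\top$ with $\|\phi_t\|\le1$. These arise from (1) with $A(\theta)=0$, $B(\theta)=e\theta^\top$ and $u_t=\phi_t$. Further inputs with known gains, held at zero, can be added to make the plant reachable.

### 5.1 The excitation test

**Theorem 4.** Suppose the bound has order $\alpha$, $p\ge2$, and $\ell$ is non-decreasing. The following are equivalent.

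(i) $I(\ell)<\infty$.

(ii) For every $\theta^*$ and every regressor sequence satisfying Assumption 1, Algorithm 1 gives $\Theta_t\to\{\theta^*\}$ almost surely on the event (5).

(iii) Statement (ii) holds with $\mathcal M_t$ in place of $\Theta_t$.

If $d_t$ is uniform on $\mathcal D$ and $p\ge3$, they are also equivalent to:

(iv) For every feedback law generating such regressors, some point estimator is consistent in probability at each $\theta^*$ for which (5) holds almost surely.

**Proof.** By Theorem 1, (i) implies (ii), which implies (iii) and (iv). Assume now that $I(\ell)=\infty$, and put $g(s)=s^\alpha\ell(s)$. Then $g(s)>0$ for $s>0$.

*A divergence criterion.* Suppose random variables $X_t\ge0$ satisfy
$$\pi(\epsilon):=\sup_{t\ge1}\mathbb P\{X_t<\epsilon t^{-1/\alpha}\}\to0\quad\text{as }\epsilon\to0.\tag{19}$$
Then, along any fixed arithmetic progression of times, almost surely $\sum_tg(\xi X_t)=\infty$ for all $\xi>0$.

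By monotonicity it suffices to treat one $\xi$. Suppose the sum is at most $M$ on an event of probability $\pi_0>0$, and choose $\epsilon$ with $\pi(\epsilon)<\pi_0$. Taking expectations on that event gives
$$M\ge(\pi_0-\pi(\epsilon))\,(\xi\epsilon)^\alpha\sum_t\frac{\ell(\xi\epsilon t^{-1/\alpha})}{t}=\infty,$$
a contradiction. By (3) and a union bound, (19) holds for $\underline m_t=\min\{1,m_0,\dots,m_{t-1}\}$.

*Failure of (iii).* Take $\theta^*$ in the interior of $\Theta_0$. Choose $r\in(0,1]$ so that $\theta(a)=\theta^*+r(e_1+ae_2)\in\Theta_0$ for $a\in[0,1]$. Let
$$\mathcal I_t=\{a\in[0,1]:\theta(a)\in\mathcal M_t\},$$
which is a compact interval. Use cycles of $p$ steps. In the first two steps apply $\phi_t=(e_2-a_te_1)/2$, where $a_t$ is first the left and then the right endpoint of $\mathcal I_t$. In the remaining steps apply $e_3,\dots,e_p$, which leave $\mathcal I_t$ unchanged.

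In the first two steps, $\phi_t^\top(\theta(a)-\theta^*)=r(a-a_t)/2$. So every $a\in\mathcal I_t$ within $m_t$ of $a_t$ survives. Hence $\mathcal I_t$ is never empty, $|\mathcal I_t|\ge\underline m_t$, and $\operatorname{diam}\mathcal M_t\ge r$ for all $t$.

It remains to verify (5). If $v\ne0$ and $[v]_1=0$, each cycle contributes a fixed positive amount. If $[v]_1\ne0$ and a cycle starts at $t$, then $a_{t+1}-a_t=|\mathcal I_{t+1}|$. Therefore
$$\max\{|\phi_t^\top v|,|\phi_{t+1}^\top v|\}\ge|[v]_1|\,\underline m_{t+1}/4,$$
and the divergence criterion gives (5) almost surely.

*Failure of (iv).* Here $\alpha=1$. We construct two priors that give the same distribution of data. Bayesian lower bounds for adaptive Gaussian regression appear in Khamaru et al. (2021).

Choose $\bar\theta$ and $r\in(0,1]$ so that $\Theta_0$ contains the segments
$$\theta^0(s)=\bar\theta+rse_2,\qquad\theta^1(s)=\bar\theta+r(e_1+se_3),\qquad|s|\le1 .$$
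Let $\mathcal I^i_t=\{s\in[-1,1]:\theta^i(s)\in\mathcal M_t\}$, with midpoint $s^i_t$ (zero if the interval is empty). Use cycles of $p-1$ steps. In the first two steps apply
$$\phi_t=\tfrac13\bigl((s^0_t-\sigma_ts^1_t)e_1+e_2+\sigma_te_3\bigr),$$
first with $\sigma_t=1$ and then with $\sigma_t=-1$. In the remaining steps apply $e_4,\dots,e_p$, for which all points of both segments predict the same output.

In the first two steps, the isometry $T_t(s)=s^0_t+\sigma_t(s-s^1_t)$ satisfies $\Phi_t\theta^1(s)=\Phi_t\theta^0(T_ts)$. If the intervals have equal length, $T_t$ maps $\mathcal I^1_t$ onto $\mathcal I^0_t$, and hence $\mathcal I^1_{t+1}$ onto $\mathcal I^0_{t+1}$. By induction, $|\mathcal I^0_t|=|\mathcal I^1_t|$ for every data sequence.

The density of $(y_0,\dots,y_{t-1})$ under $\theta\in\Theta_0$ is $\operatorname{vol}(\mathcal D)^{-t}\mathbf 1\{\theta\in\mathcal M_t\}$. Under the uniform prior on segment $i$, it is therefore $\operatorname{vol}(\mathcal D)^{-t}|\mathcal I^i_t|/2$. The two priors give the same law of the data, although $[\theta]_1$ differs by $r$ between them. By dominated convergence, no estimator is consistent at almost every point of both segments.

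It now suffices to prove (5) almost surely under the first prior, since (5) depends only on the data. Let $\theta^*=\theta^0(s^0)$. Each $s\ne s^0$ is falsified with fixed positive probability in every cycle. So both intervals shrink to points, $s^0_t\to s^0$, and $s^1_t$ has a limit $s^1$.

Suppose the series in (5) is finite for some $v\neq0$. Then $\phi_t^\top v\to0$, which forces $v=\xi(e_1-s^0e_2+s^1e_3)$ with $\xi\neq0$. In the first two steps of a cycle,
$$3\phi_t^\top v=\xi\bigl((s^0_t-s^0)-\sigma_t(s^1_t-s^1)\bigr).$$
The first step leaves $s^0_t-s^1_t$ unchanged, because $T_t$ is then a translation. For a cycle starting at $t$, this gives
$$3(\phi_t+\phi_{t+1})^\top v=2\xi(s^0_{t+1}-s^0).$$
Given the data, $s^0$ is uniform on $\mathcal I^0_t$. Also $|\mathcal I^0_t|\ge\underline m_t$. Hence $X_t=|s^0_t-s^0|$ satisfies (19), and the divergence criterion almost surely excludes every such $v$. $\square$

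**Remark 4.** The factor $\ell$ is needed because of feedback. Suppose the regressors are deterministic and $\mathcal D$ has non-empty interior. Then (5) with $\ell\equiv1$ already gives $\mathcal M_t\to\{\theta^*\}$ almost surely.

To see this, let $\mathcal C$ be the convex cone of all $v$ for which some $\epsilon>0$ gives $d_t-\epsilon\Phi_tv\in\mathcal D$ for all $t$. The margins are positive, so $\mathcal C$ is unchanged when finitely many $t$ are omitted. By the zero-one law its closure, and hence its relative interior, is almost surely deterministic. By the second Borel–Cantelli lemma, a fixed $v\ne0$ lies in $\mathcal C$ with probability zero. Thus $\mathcal C=\{0\}$.

### 5.2 The logarithmic dilation

The next result matches (15) in both $t$ and $\Lambda$. It restricts only the estimator's output, so the estimator may store all past data.

**Theorem 5.** Let $p=2$ and $n_x=1$, with $d_t$ uniform on $[-1,1]$. For each integer $n_f$ there are $c>0$ and $t_0$ with the following property. Suppose an estimator returns a polygon $\hat{\mathcal P}_t\supseteq\mathcal M_t$ with at most $n_f$ sides. Then for all $t\ge t_0$ and $\Lambda\ge1$ there are a parameter $\theta^*$ and a feedback law such that
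$$\mathbb P\bigl\{\hat{\mathcal P}_t-\theta^*\not\subseteq\Lambda(\mathcal M_t-\theta^*)\bigr\}\ge c\min\{1,(\log t)/\Lambda\}.$$

**Proof.** Fix $n\ge2$ with $2n>n_f$. Let $\mathcal R=\{z:a_i^\top z\le1,\ i\le2n\}$ be a regular polygon, with unit normals satisfying $a_{i+n}=-a_i$. Choose $\eta\in(0,1)$ so that:

- no polygon with at most $n_f$ sides lies between $\mathcal R$ and $(1+2\eta)\mathcal R$;
- for all $l_i\in[1,1+\eta]$, the polygon $\{z:a_i^\top z\le l_i\}$ has $2n$ sides, each at least half as long as a side of $\mathcal R$.

The first property holds for small $\eta$ because a limit of polygons with at most $n_f$ vertices cannot equal $\mathcal R$.

Draw $\theta^*$ uniformly from $\Theta_0$. A *round* applies the regressors $a_1,\dots,a_n$ once each. After $T$ rounds the data impose $a_i^\top(\theta-\theta^*)\le X_i$, where each $X_i$ is the minimum of $T$ independent uniform variables on $[0,2]$. Put $\epsilon=\eta/\Lambda$ and $E_T=\{\min_iX_i\le\epsilon/T\}$. For $T'<T$, distinguishing whether the margin that causes $E_T$ occurs in the first $T'$ rounds gives
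$$\mathbb P(E_{T'}\cap E_T)\le n\epsilon T'/T+n^2\epsilon^2.\tag{20}$$

First consider the experiment that runs exactly $T\le t/n$ rounds and then applies zero until time $t$. Let $E'_T$ be the event that $E_T$ occurs and the inclusion in the theorem fails in this experiment. We claim that
$$\mathbb P(E'_T)\ge c_1\epsilon\quad\text{for all }T\ge T_0,\tag{21}$$
where $c_1>0$ and $T_0$ depend only on $n_f$ and $\Theta_0$.

Call the data *regular* if, for some point $o$, the tightest cuts are $Ta_i^\top(\theta-o)\le l_i$ with $l_i\in[1,1+\eta]$, and they bound a subset of $\Theta_0$. The $TX_i$ converge jointly in law to independent exponential variables. Taking $o=\theta^*$ shows that regularity has probability bounded below for large $T$.

For regular data use the coordinates $z=T(\theta-o)$. Then $\hat{\mathcal P}_t$ contains $\mathcal R$, so it has a point $z$ with $a_i^\top z>1+2\eta$ for some $i$. Given the data, the true parameter $z^*$ is uniform on $\mathcal M_t$. By the bound on side lengths, $l_i-a_i^\top z^*\le\epsilon$ with conditional probability at least a constant times $\epsilon$. In that case $E_T$ occurs and
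$$a_i^\top(z-z^*)>\eta\ge\Lambda(l_i-a_i^\top z^*),$$
so the inclusion fails. This proves (21).

Choose an integer $\tau\ge\max\{T_0,2\}$ with $n/(\tau-1)\le c_1/4$, and let $\bar k=\lfloor\log_\tau(t/n)\rfloor$. For each $\theta^*$, define the feedback law that runs rounds until the first $T\in\{\tau,\dots,\tau^{\bar k}\}$ at which $E_T$ occurs, and applies zero afterwards.

For these $T$, the events $E'_T\setminus\bigcup_{T'<T}E_{T'}$ are disjoint, and the inclusion fails on each of them. If $\bar kn^2\epsilon\le c_1/4$, then (20) and (21) show that each has probability at least $c_1\epsilon/2$. The failure probability, averaged over $\theta^*$, is then at least $c_1\eta\bar k/(2\Lambda)$, and some $\theta^*$ attains this bound. This proves the result for $\Lambda\ge4\bar kn^2\eta/c_1$. Smaller values of $\Lambda$ only enlarge the failure event. $\square$

## 6. Conclusions

With bounded regressors and a tight disturbance bound, a parameter set of fixed complexity can converge without persistent excitation. For bounds of order $\alpha$ and $p\ge2$, one integral test identifies the conditions of the form (5) that suffice under every feedback law, and storing all past data does not enlarge this class. Fixing the complexity costs a dilation of order $(\log t)^{1/\alpha}$, which is unavoidable for polytopic estimates under uniform disturbances. For $\alpha<2$, robust adaptive MPC can identify the plant with finite probing energy.

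The analysis assumes exact arithmetic, and the constant $\Gamma$ is exponential in $p$. The feedback laws in Section 5 are tuned to particular parameter values. We leave open whether a weaker test suffices for almost every parameter, and whether (15) can hold with a constant polynomial in $p$.

## References

Bai, E.-W., Cho, H. and Tempo, R. (1998). Convergence properties of the membership set. *Automatica*, 34(10), 1245–1249.

Chan, T.M. (2006). Faster core-set constructions and data-stream algorithms in fixed dimensions. *Computational Geometry*, 35, 20–35.

Chen, H.-F. and Guo, L. (1991). *Identification and Stochastic Adaptive Control*. Birkhäuser.

Fogel, E. and Huang, Y.F. (1982). On the value of information in system identification: bounded noise case. *Automatica*, 18(2), 229–238.

Grötschel, M., Lovász, L. and Schrijver, A. (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer.

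Khamaru, K., Deshpande, Y., Lattimore, T., Mackey, L. and Wainwright, M.J. (2021). Near-optimal inference in adaptive linear regression. arXiv:2107.02266.

Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10(1), 154–166.

Li, Y., Yu, J., Conger, L., Kargin, T. and Wierman, A. (2024). Learning the uncertainty sets for control dynamics via set membership: a non-asymptotic analysis. arXiv:2309.14648.

Lorenzen, M., Cannon, M. and Allgöwer, F. (2019). Robust MPC with recursive model update. *Automatica*, 103, 461–471.

Lu, X. and Cannon, M. (2022a). Adaptive robust predictive control with sample-based persistent excitation. arXiv:2211.12478.

Lu, X. and Cannon, M. (2022b). Robust adaptive model predictive control with persistent excitation conditions. arXiv:2211.09275.

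Lu, X., Cannon, M. and Koksal-Rivet, D. (2021). Robust adaptive model predictive control: performance and parameter estimation. *International Journal of Robust and Nonlinear Control*, 31(18). arXiv:1911.00865.

Oveissi, P. and Goel, A. (2026). Asymptotically vanishing excitation without loss of parameter convergence. arXiv:2610.12353.

Paes Leme, R. and Schneider, J. (2018). Contextual search via intrinsic volumes. *IEEE Symposium on Foundations of Computer Science*.

Shepp, L.A. (1965). Distinguishing a sequence of random variables from a translate of itself. *Annals of Mathematical Statistics*, 36(4), 1107–1112.

Vicino, A. and Zappa, G. (1996). Sequential approximation of feasible parameter sets for identification with set membership uncertainty. *IEEE Transactions on Automatic Control*, 41(6), 774–785.

Xu, H. and Li, Y. (2024). On the sample complexity of set membership estimation for linear systems with disturbances bounded by convex sets. arXiv:2406.00574.

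Xu, H. and Li, Y. (2026). Set membership estimation for stochastic linear contextual bandits. arXiv:2606.20022.
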